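# Logistic Loss Needs Wider Two-layer Neural Networks than Exponential Loss under a Neural Tangent Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda, Chinot and Suzuki (2019) proved that gradient descent learns a two-layer network with smooth activation and output scaling $m^{-\beta}$ when a neural tangent model separates the data with margin $\rho$. Their bound on the width $m$ grows as $\rho^{-2/(1-\beta)}$. Later work made the dependence on the accuracy logarithmic, but the factor $\rho^{-4}$ at the standard scaling $\beta=1/2$ remained. We show that this exponent is optimal, even for tanh: at any polynomially smaller width, gradient descent on the logistic loss can fail for exponentially many iterations. The obstruction comes from the loss function. With the exponential loss, the same networks learn the same data. In general, for activations with three bounded derivatives and Gaussian-smoothed initializations, the exponential loss needs only width $\tilde O(\rho^{-3})$ at $\beta=1/2$. A second example shows that the exponent $3$ is optimal for this class.

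## 1 Introduction

Nitanda et al. (2019) analyzed gradient descent for binary classification under separability by a *neural tangent model*. Their Corollary 3(i) gives classification error $\epsilon$ at width $m=\Omega((\rho^{-2}\epsilon^{-1})^{1/(1-\beta)})$. For $\beta=1/2$, Taheri and Thrampoulidis (2024) reduced this to $\rho^{-4}$ times a polylogarithmic factor. Both proofs keep the hidden units within an average distance $O(\rho)$ of their initial values, where the tangent features change by less than the margin. This is a sufficient condition, and it could be wasteful for an activation as regular as tanh. This study asks how far the exponent of $\rho$ can be lowered.

**Our contributions.** The answer depends on the loss. The logistic and exponential losses agree asymptotically on well-classified examples and are usually treated as interchangeable on separable data (Soudry et al., 2018). We show that they require polynomially different widths. The cause is their behavior on badly misclassified examples.

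**Theorem 1 (Informal).** *Consider activations with three bounded derivatives, initializations that contain a standard Gaussian component, and data with neural tangent margin $\rho$. Ignore factors logarithmic in the accuracy, the sample size and $\rho$.*

*(i) For the logistic loss and every $\beta\in[0,1)$, the worst-case width needed to learn in polynomial time is $\rho^{-\frac{2}{1-\beta}+o(1)}$. The lower bound holds for tanh.*

*(ii) For the exponential loss and every $\beta\in[1/4,1)$, it is $\rho^{-\frac{3}{2(1-\beta)}}$.*

**Table 1.** Width bounds up to logarithmic factors, with $\beta=1/2$ unless indicated.

| | Activation | Loss | Sufficient | Necessary |
|---|---|---|---|---|
| Nitanda et al. (2019) | smooth | logistic | $\rho^{-4}\epsilon^{-2}$ | – |
| Ji and Telgarsky (2020) | ReLU | logistic | $\rho^{-8}$ | $\rho^{-1/2}$ (tangent model) |
| Munteanu et al. (2022), $\beta=0$ | ReLU | logistic | $\rho^{-2}$ | $\rho^{-1}$ |
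| Taheri and Thrampoulidis (2024) | smooth | logistic, exponential | $\rho^{-4}$ | – |
| **This work** | tanh | logistic | $\rho^{-4}$ | $\rho^{-4+o(1)}$ |
| **This work** | $\mathcal C^3$ | exponential | $\rho^{-3}$ | $\rho^{-3}$ |

**Related work.** The closest result is that of Taheri and Thrampoulidis (2024). Their training guarantee covers both losses with the same width requirement. Our first example satisfies their assumptions, so their exponent cannot be improved for the logistic loss. Polylogarithmic width guarantees were also given by Chen et al. (2021) and Lei et al. (2026) for ReLU networks, and by Taheri et al. (2024) for deep smooth networks. The lower bounds of Ji and Telgarsky (2020) and Munteanu et al. (2022) concern what a narrow ReLU network or its tangent model can represent. In our first example the finite-width tangent model does separate the data, and the failure is one of optimization. We know of no earlier lower bound of this kind for smooth activations.

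**Other related work.** The factor $m^{1-\beta}$ plays the role of the lazy-training scale of Chizat et al. (2019). Boix-Adserà and Littwin (2023) determined the scale at which linearization is accurate for the squared loss, which is a different question from whether training succeeds. Our convergence proofs use two known devices: comparison with a reference point (Nitanda et al., 2019; Ji and Telgarsky, 2020), and bounding the path length by the decrease of the loss (Oymak and Soltanolkotabi, 2019). Proposition 1 below rests on a Gaussian form of the classical Gagliardo–Nirenberg interpolation inequality.

## 2 Preliminary

### 2.1 Problem Setting

Let $(x_i,y_i)_{i=1}^n$ be drawn independently from a distribution $\nu$ on $\mathbb R^d\times\{-1,1\}$. The network and the objective are

$$f_\Theta(x)=\frac1{m^\beta}\sum_{r=1}^m a_r\sigma(\theta_r^\top x),\qquad \mathcal L(\Theta)=\frac1n\sum_{i=1}^n\ell(y_if_\Theta(x_i)).$$

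Here $\beta\in[0,1)$, the signs $a_r$ are fixed, and $\ell(z)$ is either the logistic loss $\log(1+e^{-z})$ or the exponential loss $e^{-z}$. Gradient descent is $\Theta^{(t+1)}=\Theta^{(t)}-\eta\nabla\mathcal L(\Theta^{(t)})$. An example is misclassified if $yf_\Theta(x)\le0$.

### 2.2 Normalized Dynamics

Write $\operatorname{avg}_r$ for $\frac1m\sum_{r=1}^m$, and set

$$M=m^{1-\beta},\qquad \bar\eta=\eta m^{1-2\beta},\qquad \tau=\bar\eta/M.$$

Then $f_\Theta(x)=M\operatorname{avg}_ra_r\sigma(\theta_r^\top x)$. Let $f_t$ and $\mathcal L_t$ be the network and the loss at iteration $t$, and let $q_i(t)=-\ell'(y_if_t(x_i))>0$. The update is

$$\theta_r^{(t+1)}=\theta_r^{(t)}+\tau a_rg_t(\theta_r^{(t)}),\qquad g_t(\theta)=\frac1n\sum_{i=1}^nq_i(t)y_i\sigma'(\theta^\top x_i)x_i. \tag{1}$$

For $U=(u_r)_{r=1}^m$ we use the normalized norm $\|U\|^2=\operatorname{avg}_r\|u_r\|_2^2$ and its inner product. We put

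$$U_t=\Theta^{(t)}-\Theta^{(0)},\qquad G_t^2=\operatorname{avg}_r\|g_t(\theta_r^{(t)})\|_2^2,\qquad Q_t=\frac1n\sum_iq_i(t).$$

The quantity $Q_t$ is the $L_1$-norm of the functional gradient.

## 3 Width Analysis of the Gradient Method

The first four conditions below are those of Nitanda et al. (2019).

**Assumption 1.**

- **(A1)** Inputs satisfy $\|x\|_2\le1$. The activation is $\mathcal C^2$, with $|\sigma'|\le K_1$ and $|\sigma''|\le K_2$.
- **(A2)** The initial distribution $\mu_0$ has sub-Gaussian tails.
- **(A3)** The width $m$ is even. For $r\le m/2$, the $\theta_r^{(0)}$ are independent draws from $\mu_0$, with $\theta^{(0)}_{r+m/2}=\theta_r^{(0)}$ and $a_r=1=-a_{r+m/2}$.
- **(A4)** There is a measurable $v$ with $\|v(\theta)\|_2\le1$ such that $y\,\mathbb E_{\theta\sim\mu_0}[\sigma'(\theta^\top x)x^\top v(\theta)]\ge\rho>0$ on the support of $\nu$.
- **(A5)** The activation is $\mathcal C^3$ with $|\sigma'''|\le K_3$. Moreover, $\mu_0$ is the law of $c+\xi$, where $\xi\sim N(0,I_d)$ is independent of the random vector $c$.

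**Remark.** Condition (A5) covers tanh, sigmoid, softplus, swish and GELU. It covers $N(0,s^2I_d)$ for $s\ge1$, and mixtures of Gaussians with identity covariance. Note that (A3) gives $f_0=0$, and that (A4) forces $\rho\le K_1$.

### 3.1 Main Results

Our first main result is the lower bound for the logistic loss.

**Theorem 2 (Lower Bound, Logistic Loss).** *Let $\sigma=\tanh$. Fix $\beta\in[0,1)$, an integer $k\ge1$ and $\kappa\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently large even $m$.*

*There exist a mixture $\mu_0$ of $2k$ Gaussians on $\mathbb R^{k+2}$, with identity covariance and centers of norm at most $M^\kappa$, and a distribution $\nu$ with $2k+2$ atoms, which satisfy Assumption 1 with*

$$\rho=M^{-\frac{1}{2-2^{-k}}-\kappa}.$$

*If $n\ge M^{5k+1}$, then with probability at least $1-\exp(-M^c)$:*

*(a) The tangent model at $\Theta^{(0)}$ has margin $\rho$. That is, $y\operatorname{avg}_r\sigma'(\theta_r^{(0)\top}x)x^\top v(\theta_r^{(0)})\ge\rho$ on the support of $\nu$.*

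*(b) For every $\bar\eta\in(0,4]$ and every $t\le\exp(M^c)/\bar\eta$, the $t$-th iterate of gradient descent on the logistic loss misclassifies a training example and has expected classification error at least $M^{-5k}$.*

Taking $k$ large and $\kappa$ small gives failure at $m=\rho^{-\frac2{1-\beta}+\kappa'}$ for any prescribed $\kappa'>0$. In the example, $n$ and the inverse error are polynomial in $1/\rho$. Hence no guarantee with polylogarithmic dependence on $n$ and $1/\epsilon$ can have a smaller exponent of $\rho$. The range $\bar\eta\le4$ contains all learning rates allowed by Nitanda et al. (2019).

The second main result is part (ii) of the next theorem. Part (i) is a variant of the known reference-point argument. We include it to have an upper bound matching Theorem 2 for every $\beta$.

**Theorem 3 (Global Convergence).** *Suppose (A1)–(A4) hold. Let $\epsilon,\delta\in(0,1)$ and $b=\log(4/\epsilon)$. Let $\bar\eta\le\frac1{2(K_1^2+K_2)}$ and $m\ge C(K_1^2+K_2^4)\rho^{-2}\log(2n/\delta)$, where $C$ is an absolute constant. Assume one of the following:*

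*(i) $\ell$ is either loss, and $M\ge64K_2\,\rho^{-2}b$.*

*(ii) $\ell$ is the exponential loss, (A5) holds, and $M\ge32\sqrt\Lambda\,\rho^{-3/2}b$, where*

$$\Lambda=1+K_3+K_2\Big(1+\sqrt{2\log(K_1/\rho)}\Big).$$

*Then, with probability at least $1-\delta$ over the initialization, the first iteration $t_*$ with $\mathcal L_{t_*}\le\epsilon$ satisfies*

$$t_*\le\frac{16b^2}{\bar\eta\rho^2\epsilon},\qquad \|U_{t_*}\|\le\frac{8b}{M\rho}.$$

The smaller width also suffices for generalization.

**Corollary 1 (Generalization Bound).** *In either case of Theorem 3, with probability at least $1-2\delta$ and for an absolute constant $C'$,*

$$\mathbb P_\nu[Yf_{t_*}(X)\le0]\le4\epsilon+\frac{C'K_1b}{\rho}\sqrt{\frac{\log m}{n}}+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

Theorems 2 and 3 separate the two losses on a single instance. Let $\beta\in(0,1)$, and choose $k,\kappa$ so that $\rho=M^{-a}$ with $a<\min\{\frac23,\frac1{2(1-\beta)}\}$. Take $n=\lceil M^{5k+1}\rceil$ and a small constant $\bar\eta$. For large $m$, Theorem 3(ii) applies with $\epsilon=1/(2n)$. With high probability, the exponential loss therefore reaches zero training error in $\mathrm{poly}(m)$ iterations. From the same initialization, the logistic loss needs more than $\exp(M^c)$ iterations.

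Finally, the condition on $M$ in Theorem 3(ii) is optimal up to the factor $\sqrt\Lambda=O(\log^{1/4}(1/\rho))$.

**Theorem 4 (Lower Bound, Exponential Loss).** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $\beta\in[0,1)$, let $\epsilon\le\epsilon_0$, and let $m$ be even with $M\ge C\log(1/\epsilon)$. Define $\rho$ by*

$$M=c\,\rho^{-3/2}\log(1/\epsilon).$$

*There exist an activation with $K_1,K_2,K_3\le1$ and a two-point distribution $\nu$ which satisfy Assumption 1 with $d=1$, $\mu_0=N(0,1)$ and margin $\rho$. With probability at least $1-2e^{-m/C}-e^{-n\epsilon/3}$, for either loss and every $\bar\eta\in(0,4]$, all iterates have expected classification error at least $\epsilon$.*

For $\beta\ge1/4$, the condition on $M$ in Theorem 3(ii) dominates the condition on $m$ up to logarithms. Theorems 2–4 thus give Theorem 1.

### 3.2 Proof Idea

This subsection gives intuition only. The proofs are in the Appendix.

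**A cascade of misclassified examples.** Let $N=1/(M\rho^2)>1$ be the factor by which $M$ falls short of $\rho^{-2}$. Suppose that an example has output $-F$ and is repaired by hidden units on which $\sigma'\approx\rho$. The repair takes a cumulative force of about $NF$.

This force also moves, by a unit distance, any unit on which $\sigma'\approx1/(NF)$. A fraction $p=NF^2/M$ of such units is too small to speed up the repair. Their motion can nevertheless lower the output on a second, rarer example by $Mp=NF^2$. The damage thus grows as $F\mapsto NF^2$.

Even when $N$ is a tiny power of $M$, the displaced fraction reaches $\rho$ after a bounded number of stages. These units can be the only source of the margin of the last example, and they are driven into saturation.

The logistic derivative is bounded, so a rare example cannot resist being damaged. Under the exponential loss, monotonicity of $\mathcal L_t$ keeps every $y_if_t(x_i)$ above $-\log n$, which rules out this cascade.

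**A larger neighborhood.** For a probability vector $q\in\mathbb R^n$, let $g_q(\theta)=\sum_iq_iy_i\sigma'(\theta^\top x_i)x_i$. The next proposition enlarges the usual radius $O(\rho)$ to nearly $\sqrt\rho$.

**Proposition 1.** *Suppose Assumption 1 holds and $m\ge C(K_1^2+K_2^4)\rho^{-2}\log(2n/\delta)$. With probability at least $1-\delta$, every probability vector $q$ and every $U$ with $\|U\|^2\le\rho/(64\Lambda)$ satisfy*

$$\operatorname{avg}_r\|g_q(\theta_r^{(0)}+u_r)\|_2\ge\rho/2.$$

The reason is that a smooth field of average size $\rho$ has a derivative of typical size at most about $\sqrt\rho$. The proposition holds regardless of the loss. To keep the trajectory inside this neighborhood we use $Q_t=\mathcal L_t$, which holds for the exponential loss and fails for the logistic loss.

## 4 Conclusion

The margin exponent in the width bound of Nitanda et al. (2019) is optimal for the logistic loss, even for tanh. Switching to the exponential loss lowers it from $4$ to $3$ at the standard scaling, and no further.

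These are worst-case statements, and several questions remain.

- Theorem 2 uses a non-centered initialization that depends on $\rho$. It says nothing about tanh with $\mu_0=N(0,I_d)$.
- Its error level is polynomially small, so it does not exclude trading powers of $\rho$ for powers of $\epsilon$.
- Theorem 4 uses the standard Gaussian but an activation that depends on $\rho$. For tanh with the exponential loss we prove only the upper bound.
- For the exponential loss with $\beta<1/4$, our bounds do not match.

# Appendix

## A Auxiliary Results

Besides the inequalities of Hoeffding, Chernoff and McDiarmid, we use three standard facts. The $\varepsilon_i$ are independent uniform signs.

- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\phi_i$ are $K$-Lipschitz with $\phi_i(0)=0$, and $\mathcal T\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{z\in\mathcal T}|\sum_i\varepsilon_i\phi_i(z_i)|^2\le4K^2\,\mathbb E\sup_{z\in\mathcal T}|\sum_i\varepsilon_iz_i|^2$.
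- **Margin bound** (Mohri et al., 2012). Let $\mathcal F$ be a fixed class with empirical Rademacher complexity $\Re$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy $\mathbb P_\nu[Yf(X)\le0]\le\frac1n\#\{i:y_if(x_i)\le1\}+2\Re+3\sqrt{\log(2/\delta)/(2n)}$.

**Lemma 1 (Descent).** *Suppose (A1) and (A3) hold and $\tau(MK_1^2+K_2)\le1/2$. For either loss,*

$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac12\tau MG_t^2,\qquad G_t\le K_1Q_t\le K_1\mathcal L_t\le K_1.$$

*Proof.* Both losses satisfy $0\le\ell''\le|\ell'|\le\ell$, and $\mathcal L_0\le1$. Assume inductively that $\mathcal L_t\le1$. The bounds on $G_t$ follow.

Move along $\Theta^{(t)}+s(a_rg_t(\theta_r^{(t)}))_r$ for $0\le s\le\tau$. The first two derivatives of each output in $s$ are bounded by $MK_1G_t$ and $MK_2G_t^2$. Each output thus changes by at most $\tau MK_1^2\le1/2$, so the loss stays below $e^{1/2}$. The derivative of the loss at $s=0$ is $-MG_t^2$, and its second derivative is at most $e^{1/2}M(MK_1^2+K_2)G_t^2$. Taylor's formula gives the claim. ∎

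## B Proofs for Lower Bounds

### B.1 Proof of Theorem 2

In this proof, the constants $c_i$, $C_i$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $k$. We take $M$ sufficiently large in terms of $k,\kappa,\beta$. We use that $\sigma'$ is even, that $|(\log\sigma')'|\le2$, and that $\sigma'(z)\le\min\{1,4e^{-2|z|}\}$.

**Parameters.** Put

$$N=M^{1/(2^{k+1}-1)},\qquad\gamma=N^{-2^k}=M^{-1/(2-2^{-k})},\qquad\lambda=\min\{N,M^\kappa\}^{1/(4k+6)}=:M^c.$$

Further, put

$$F_j=N^{2^j-1},\quad s_j=\lambda^{4(j-k)-1}\quad(0\le j\le k),\qquad p_j=\frac{F_{j+1}}M,\quad h_j=\frac1{\lambda^2NF_j}\quad(0\le j<k).$$

Then $F_0=1$ and $F_{j+1}=NF_j^2$. For $j<k$,

$$M\gamma^2=\frac1N,\qquad M\gamma=F_k,\qquad p_j\le p_{k-1}=\gamma,\qquad Mp_jh_j=\frac{F_j}{\lambda^2},\qquad\frac{F_j}{F_k}\le\frac1N. \tag{2}$$

**Data.** Let $e_0,\dots,e_{k+1}$ be the standard basis, and let $x_j=s_j(e_j-e_{j+1})$ for $0\le j\le k$. Give mass $M^{-5j}$ to type $j\ge1$, and the remaining mass to type $0$. Split the mass of type $j$ evenly between $(x_j,1)$ and $(-x_j,-1)$. The network is odd, so these two examples are equivalent, and we treat both as $(x_j,1)$.

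**Initialization.** The mixture has components $R_j$ and $B_j$ for $0\le j<k$. The weight of $B_j$ is $p_j$, and the $R_j$ share the remaining weight equally. We specify each center $\bar\theta$ through its *nominal pre-activations* $\bar z_i=\bar\theta^\top x_i\ge0$:

- For $R_j$, coordinate $j$ is *active*, with $\sigma'(\bar z_j)=\gamma$.
- For $B_j$, coordinate $j$ is *active*, with $\sigma'(\bar z_j)=h_j$. Coordinate $j+1$ is *exposed*, with $\bar z_{j+1}=0$.
- All other coordinates are *saturated*, with $\bar z_i=\lambda^3$.

The active values are $O(\log M)$. Solving the equations $\bar\theta^\top x_i=\bar z_i$ successively gives a center of norm $O(\lambda^3/s_0)\le M^\kappa$. Conditions (A1), (A2) and (A5) hold.

**The good event.** Write $R_j,B_j$ also for the sets of units drawn from these components, including their copies under (A3). Let $\pi_j$ be the empirical mass of type $j$. With probability at least $1-e^{-\lambda}$, the following hold:

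- $\pi_j\asymp M^{-5j}$, $|R_j|\asymp m$ and $|B_j|\asymp mp_j$.
- Every $\theta_r^{(0)\top}x_i$ is within $1/2$ of its nominal value.

The first item follows from Chernoff's bound, since $nM^{-5k}\ge M$ and $mp_j\ge N$. For the second, $\|x_i\|_2^2\le2\lambda^{-2}$, so each deviation exceeds $1/2$ with probability at most $2e^{-\lambda^2/16}$. We work on this event from now on.

**The margin.** The *cell* of a component is the set of $\theta$ whose pre-activations are all within $1/2$ of the nominal ones. The cells of $R_0,\dots,R_{k-1},B_{k-1}$ are disjoint. Let $v_j=(e_0+\dots+e_j)/\sqrt{j+1}$, so that

$$v_j^\top x_i=\mathbf 1[i=j]\,s_j/\sqrt{j+1}.$$

Set $v=v_j$ on the cell of $R_j$, $v=v_k$ on the cell of $B_{k-1}$, and $v=0$ elsewhere.

For $j<k$, the example $x_j$ receives slope $\asymp\gamma$ from a cell of constant mass. The example $x_k$ receives slope $\asymp1$ from a cell of mass $\asymp\gamma$. There are no other contributions. Both the population margin and the finite-width margin are therefore at least $c_1s_0\gamma\ge M^{-\kappa}\gamma=\rho$. This proves (A4) and part (a).

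**The dynamics.** Let $z_{r,i}(t)=a_r\theta_r^{(t)\top}x_i$. Its nominal value is $\pm\bar z_i$, according to the sign $a_r$. Since $\sigma$ is odd and $f_0=0$,

$$f_t(x_i)=M\operatorname{avg}_r\big[\sigma(z_{r,i}(t))-\sigma(z_{r,i}(0))\big]. \tag{3}$$

Let $q_i(t)=1/(1+e^{f_t(x_i)})$, and define

$$Y_{r,i}(t)=s_i^2\tau\pi_i\sum_{t'<t}q_i(t')\sigma'(z_{r,i}(t'))\ge0,\qquad Y_{r,-1}=Y_{r,k+1}=0.$$

By (1) and the inner products of the $x_i$,

$$z_{r,i}(t)-z_{r,i}(0)=2Y_{r,i}(t)-\lambda^4Y_{r,i-1}(t)-\lambda^{-4}Y_{r,i+1}(t). \tag{4}$$

Let $S=\bar\eta t$ denote the elapsed time. For $j<k$, define

$$S_j=\frac{F_j}{s_j^2\gamma^2\pi_j},\qquad P_j(t)=\frac{\bar\eta}{S_j}\sum_{t'<t}q_j(t'),\qquad\psi_j(t)=\min\{1,S/S_j\}.$$

Thus $S_j$ is the time scale of stage $j$, and $P_j\le S/S_j$ measures its progress. Since $F_j/\gamma^2\le M^2$ and $s_j^{-2}\le M$, we have $1/\pi_j\le S_j\le M^3/\pi_j$. Consequently,

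$$\pi_{j+1}S_j=O(M^{-2})\quad(0\le j<k),\qquad S_{j-1}/S_j=O(M^{-2})\quad(1\le j<k). \tag{5}$$

In particular, $\psi_0\ge\dots\ge\psi_{k-1}$.

Let $\bar t$ be the first iteration at which some active or saturated $z_{r,i}$ is more than $1$ away from its nominal value. One step changes a pre-activation by at most $\tau\le4/M$. So for $t\le\bar t$, these coordinates are within $2$ of their nominal values, and their slopes are within a factor $e^4$ of the nominal slopes.

**In Steps 1–3 we consider only $t\le\bar t$ with $S\le e^\lambda$.** Step 4 removes the first restriction.

**Step 1: the size of each contribution.** Write $\mathsf e$ for any quantity of absolute value at most $M^{O(1)}e^{-2\lambda^3}S$. Since $S\le\max\{S_{k-1},e^\lambda\}\psi_{k-1}$, we have

$$|\mathsf e|\le\psi_{k-1}(t)/M.$$

For a saturated coordinate, $Y_{r,i}=\mathsf e$. The total contribution of saturated coordinates to (3) is also $\mathsf e$, because each pre-activation moves by at most $\tau t\le S$. For active coordinates, (2) gives

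$$Y_{r,j}\asymp\frac{F_j}{F_k}P_j\quad(r\in R_j),\qquad Y_{r,j}\asymp\lambda^{-2}P_j\quad(r\in B_j). \tag{6}$$

We now evaluate (3) for $j<k$, using (4) and the mean value theorem.

- The units of $R_j$ move by $2Y_{r,j}+\mathsf e$ and have slope $\asymp\gamma$. Up to $\mathsf e$, their contribution is $\asymp M\gamma(F_j/F_k)P_j=F_jP_j$.
- The units of $B_j$ move upward by at most $2Y_{r,j}$ and downward by at most $3$. Their total weight times their slope is $\asymp Mp_jh_j=\lambda^{-2}F_j$. Their contribution lies between $-O(F_j)$ and $O(F_jP_j)$.
- Let $I_j$ be the contribution of the exposed units $B_{j-1}$, with $I_0=0$. Then $|I_j|\le2M|B_{j-1}|/m=O(F_j)$.

Therefore

$$F_j(c_2P_j-C_2)\le f_t(x_j)\le C_2F_jP_j+I_j+\mathsf e\quad(j<k),\qquad f_t(x_k)=I_k+\mathsf e. \tag{7}$$

**Step 2: no stage goes too far.** By the lower bound in (7), there is $C_3$ such that $P_j\ge C_3\lambda$ implies $f_t(x_j)\ge\lambda$, and hence $q_j\le e^{-\lambda}$. The step that crosses this level adds at most $\bar\eta/S_j\le4$ to $P_j$. All later steps together add at most $Se^{-\lambda}\le1$. Thus

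$$P_j(t)=O(\lambda). \tag{8}$$

**Step 3: every stage takes place.** We prove the following by induction on $j=0,\dots,k-1$, with positive constants that may depend on $j$:

- (I) $P_j(t)\ge c_4\psi_j(t)$.
- (II) For $r\in B_j$, we have $Y_{r,j+1}(t)\le\psi_j(t)/M$ and $z_{r,j+1}(t)-z_{r,j+1}(0)\le-c_5\lambda^2\psi_j(t)$.
- (III) $I_{j+1}(t)\le-c_6F_{j+1}\psi_j(t)$.

*Proof of (I).* We claim that, for a small constant $c_0>0$, the condition $P_j(t)\le c_0$ implies $f_t(x_j)\le1$. For $j=0$ this is immediate from (7). For $j\ge1$, (5) gives

$$P_j\le\min\{c_0,S/S_j\}\le c_0\psi_{j-1}.$$

Then (7) and (III) for $j-1$ yield $f_t(x_j)\le F_j(C_2c_0-c_6)\psi_{j-1}+\mathsf e\le1$. This proves the claim.

Hence $q_j\ge1/4$ until $P_j$ exceeds $c_0$. As $P_j$ is nondecreasing, $P_j\ge\min\{c_0,S/(4S_j)\}$.

*Proof of (II).* By (4), (6) and (I), for some $c_5>0$,

$$z_{r,j+1}(t)-z_{r,j+1}(0)\le2Y_{r,j+1}(t)-2c_5\lambda^2\psi_j(t).$$

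So the first inequality of (II) implies the second at the same iteration. We prove the first by induction on $t$, starting from

$$Y_{r,j+1}(t)\le\frac{\pi_{j+1}}M\sum_{t'<t}\bar\eta\,\sigma'(z_{r,j+1}(t')).$$

The terms with $\bar\eta t'<S_j$ sum to at most $\min\{S,S_j+4\}\le5S_j\psi_j(t)$.

The remaining terms occur only if $\psi_j(t)=1$. For them, the induction hypothesis gives $z_{r,j+1}(t')\le\frac12-c_5\lambda^2$. They sum to at most $4e^{\lambda+1-2c_5\lambda^2}\le1$.

By (5), it follows that $Y_{r,j+1}(t)\le\pi_{j+1}(5S_j+1)\psi_j(t)/M\le\psi_j(t)/M$.

*Proof of (III).* Each exposed coordinate starts in $[-\frac12,\frac12]$. By (II), it has decreased by at least $\psi_j(t)\le1$. Its activation has therefore decreased by at least $\sigma'(3/2)\psi_j(t)$. Summing over $B_j$ and using $M|B_j|/m\asymp F_{j+1}$ gives (III).

**Step 4: conclusion.** By (2), (6), (8) and (II), the quantities $Y_{r,i}$ are bounded as follows.

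| Coordinate $i$ of unit $r$ | Bound on $Y_{r,i}$ |
|---|---|
| active, $r\in R_i$ | $O(\lambda/N)$ |
| active, $r\in B_i$ | $O(1/\lambda)$ |
| exposed or saturated | $1/M$ |

In (4), an entry from the second row is multiplied by $\lambda^4$ only when the coordinate on the left side is exposed. Since $\lambda^{10}\le N$, every active or saturated coordinate has moved by $O(1/\lambda)<1/2$. It is thus within $1$ of its nominal value, so $t\ne\bar t$.

Hence $\bar t$ does not occur while $S\le e^\lambda$, and Steps 1–3 hold throughout that period. By (7) and (III),

$$f_t(x_k)\le-c_6F_k\psi_{k-1}(t)+\psi_{k-1}(t)/M\le0.$$

Type $k$ appears in the sample and has mass $M^{-5k}$. This proves (b). ∎

### B.2 Proof of Theorem 4

Put $H=\frac14\log(1/\epsilon)$, and define $\omega$ by $M\omega^3=H$. By the choice of $\epsilon_0$ and $C$, we may assume that $H\ge200$ and that $\omega$ is below any required absolute constant. Let

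$$\sigma(z)=\omega^3\sin(z/\omega),$$

so that $K_1=\omega^2$, $K_2=\omega$ and $K_3=1$. With $\chi=10^{-4}$, let $\nu$ give mass $1-\epsilon$ to $(x_1,y_1)=(1,1)$ and mass $\epsilon$ to $(x_2,y_2)=(1-\chi\omega,-1)$.

**The margin.** Take $v(\theta)=\frac12[\cos(\theta x_1/\omega)-\cos(\theta x_2/\omega)]$. For $\theta\sim N(0,1)$,

$$\mathbb E[\cos(s\theta)\cos(s'\theta)]=\tfrac12\big(e^{-(s-s')^2/2}+e^{-(s+s')^2/2}\big).$$

The margin of each $x_i$ is therefore at least

$$\tfrac14\omega^2x_i\big(1-e^{-\chi^2/2}-e^{-(x_1+x_2)^2/(2\omega^2)}\big)\ge c_1\omega^2=:\rho,$$

where $c_1>0$ is absolute. This gives the stated relation between $M$ and $\rho$.

**The dynamics.** Let $w_r=a_r\theta_r/\omega$, so that $f_\Theta(x)=H\operatorname{avg}_r\sin(w_rx)$. Let $\pi_1,\pi_2$ be the empirical masses. With the stated probability,

$$\pi_2\le2\epsilon,\qquad\operatorname{avg}_r\cos^2w_r(0)\ge0.4,\qquad\operatorname{avg}_r|\theta_r^{(0)}|\le1.$$

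Lemma 1 applies, because $\tau(MK_1^2+K_2)\le4\omega^4+4\omega/M\le1/2$.

Since $|f_t|\le H$, both losses have $e^{-H}/2\le q_i\le e^H$. Hence $\pi_2q_2/(\pi_1q_1)\le8e^{-2H}\le1/20$. The update (1) becomes

$$w_r(t+1)=w_r(t)+\alpha_t\big(\cos w_r(t)+\zeta_{r,t}\big),\qquad|\zeta_{r,t}|\le1/20.$$

Here $\alpha_t=\tau\omega\pi_1q_1(t)\le\tau\omega\mathcal L_t\le1/100$. Let $A_t=\sum_{t'<t}\alpha_{t'}$.

The step is positive within distance $1$ of $2\pi\mathbb Z$, and negative within distance $1$ of $\pi+2\pi\mathbb Z$. So $w_r$ never crosses the first set leftward or the second set rightward. It follows that

$$|w_r(t)-w_r(0)|\le\min\{2A_t,7\}. \tag{9}$$

**The output on $x_1$.** While $A_t\le1/10$, (9) gives $\operatorname{avg}_r\cos^2w_r(t)\ge0.2$. Taylor's formula then yields

$$f_{t+1}(x_1)-f_t(x_1)\ge H\alpha_t\big(0.2-\tfrac1{20}-\alpha_t\big)\ge H\alpha_t/10.$$

Thus $f_t(x_1)\ge HA_t/10$ up to and including the first iteration $t_1$ with $A_{t_1}>1/10$.

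For $t>t_1$, the inequality $\mathcal L_t\le\mathcal L_{t_1}$ gives

$$\ell(f_t(x_1))-\ell(f_{t_1}(x_1))\le\pi_2e^H/\pi_1\le4e^{-3H}.$$

Since $|\ell'|\ge e^{-H}/2$ on $[-H,H]$, we get $f_t(x_1)\ge f_{t_1}(x_1)-1\ge H/200$. So for all $t$,

$$f_t(x_1)\ge\frac H{200}\min\{A_t,1\}. \tag{10}$$

**The output on $x_2$.** The function $\phi(w)=\sin w-\sin(x_2w)$ satisfies $|\phi'(w)|\le\chi\omega(|w|+1)$. By (9), this is at most $\chi(|\theta_r^{(0)}|+1)$ between $w_r(0)$ and $w_r(t)$. Using $f_0=0$,

$$|f_t(x_1)-f_t(x_2)|\le14\chi H\min\{A_t,1\}.$$

Together with (10), this gives $f_t(x_2)\ge0$ for all $t$. So $x_2$ is always misclassified. ∎

## C Proofs for Global Convergence

### C.1 Proof of Proposition 1

Define

$$A(q)=\mathbb E_{\mu_0}\|g_q(\theta)\|_2,\qquad J(q)=\mathbb E_{\mu_0}\|\nabla g_q(\theta)\|_F^2.$$

Let $\hat A(q)$ and $\hat J(q)$ be the corresponding averages over the $m'=m/2$ independent initial units. By (A4), $A(q)\ge\mathbb E[g_q^\top v]\ge\rho$.

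**Interpolation.** Write $\theta=c+\xi$ as in (A5). Gaussian integration by parts in $\xi$, applied to the vector field $(\nabla g_q)^\top g_q$, gives

$$J(q)=\mathbb E[g_q^\top(\nabla g_q)\xi]-\mathbb E[g_q^\top\Delta g_q].$$

We have $\|\Delta g_q\|_2\le K_3$ and $\|(\nabla g_q)\xi\|_2\le K_2\sum_iq_i|\xi^\top x_i|$. Let $s=\sqrt{2\log(K_1/\rho)}$. Splitting according to whether $|\xi^\top x_i|\le s$, and using $\|g_q\|_2\le K_1$,

$$\mathbb E\big[\|g_q\|_2|\xi^\top x_i|\big]\le sA(q)+K_1e^{-s^2/2}\le(s+1)A(q).$$

Hence $J(q)\le(\Lambda-1)A(q)$.

**Sampling.** The quantity $\hat J(q)$ is a quadratic form in $q$. Each of its $n^2$ coefficients is an average of independent terms bounded by $K_2^2$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all coefficients are within $\rho$ of their means. Then, for all $q$,

$$\hat J(q)\le J(q)+\rho\le\Lambda A(q).$$

For $\hat A$, let $\gamma_r\sim N(0,1)$ and $\xi_r\sim N(0,I_d)$ be independent. Symmetrization, followed by the Sudakov–Fernique inequality, gives

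$$\mathbb E\sup_q\big(A(q)-\hat A(q)\big)\le\frac{\sqrt{2\pi}}{m'}\mathbb E\sup_q\sum_{r\le m'}\gamma_r\|g_q(\theta_r^{(0)})\|_2\le\frac{\sqrt{2\pi}}{m'}\mathbb E\sup_q\sum_{r\le m'}\xi_r^\top g_q(\theta_r^{(0)}).$$

The last process is linear in $q$. Given the initialization, its supremum is a maximum of $n$ centered Gaussians, each with variance at most $m'K_1^2$. The right side is thus at most $2K_1\sqrt{\pi\log n/m'}$. By McDiarmid's inequality, with probability at least $1-\delta/2$, all $q$ satisfy

$$\hat A(q)\ge A(q)-\rho/4\ge\tfrac34A(q).$$

**Perturbation.** By Taylor's formula and the Cauchy–Schwarz inequality,

$$\operatorname{avg}_r\|g_q(\theta_r^{(0)}+u_r)\|_2\ge\hat A(q)-\sqrt{\hat J(q)}\,\|U\|-\frac{K_3}2\|U\|^2.$$

If $\|U\|^2\le\rho/(64\Lambda)$, the right side is at least $(\frac34-\frac18-\frac1{128})A(q)\ge\rho/2$. ∎

### C.2 Proof of Theorem 3

The condition on $\bar\eta$ ensures that Lemma 1 applies.

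**Case (ii).** Work on the event of Proposition 1. The assumption on $M$ says that $D:=4b/(M\rho)$ satisfies $D^2\le\rho/(64\Lambda)$. Whenever $\|U_t\|\le D$, the proposition and the identity $Q_t=\mathcal L_t$ give $G_t\ge\rho\mathcal L_t/2$. Lemma 1 then yields

$$\mathcal L_{t+1}\le\mathcal L_t\Big(1-\frac{M\rho}4\tau G_t\Big),\qquad\mathcal L_{t+1}\le\mathcal L_t-\frac{\bar\eta\rho^2}8\mathcal L_t^2. \tag{11}$$

Suppose that $\mathcal L_t>\epsilon$ and $\|U_{t'}\|\le D$ for all $t'\le t$. The first inequality in (11) gives $\sum_{t'<t}\tau G_{t'}\le4\log(1/\epsilon)/(M\rho)$. Also, $\tau G_t\le\tau K_1\le1/(2M\rho)$. Adding these bounds gives $\|U_{t+1}\|\le D$.

By induction, $\|U_t\|\le D$ for all $t\le t_*$. The second inequality in (11) gives $1/\mathcal L_{t+1}\ge1/\mathcal L_t+\bar\eta\rho^2/8$. Hence

$$t_*\le1+\frac8{\bar\eta\rho^2\epsilon}\le\frac{16b^2}{\bar\eta\rho^2\epsilon}.$$

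**Case (i).** By Hoeffding's inequality, with probability at least $1-\delta$,

$$y_i\operatorname{avg}_r\sigma'(\theta_r^{(0)\top}x_i)x_i^\top v(\theta_r^{(0)})\ge\rho/2\quad\text{for all }i.$$

Let $\alpha=4b/(M\rho)$, so that $\alpha\le\rho/(16K_2)$. Let $U^*=(\alpha a_rv(\theta_r^{(0)}))_r$ and $V_t=(a_rg_t(\theta_r^{(t)}))_r$.

Suppose that $\|U_t-U^*\|\le\alpha$, which holds at $t=0$. Then $\|U_t\|\le2\alpha$. The Lipschitz continuity of $\sigma'$ gives

$$\langle V_t,U^*\rangle\ge\alpha Q_t(\rho/2-2K_2\alpha).$$

Expanding $f_0=0$ around $\Theta^{(t)}$ gives

$$M\langle V_t,U_t\rangle\le\frac1n\sum_iq_i(t)y_if_t(x_i)+2MK_2\alpha^2Q_t.$$

Combining these bounds and using the convexity of $\ell$,

$$M\langle V_t,U_t-U^*\rangle\le\frac1n\sum_iq_i(t)\big(y_if_t(x_i)-b\big)\le\ell(b)-\mathcal L_t\le\frac\epsilon4-\mathcal L_t.$$

Moreover, $\tau^2G_t^2\le\tau\mathcal L_t/(2M)$. So as long as $\mathcal L_t>\epsilon$,

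$$\|U_{t+1}-U^*\|^2\le\|U_t-U^*\|^2-\tau\epsilon/M.$$

This closes the induction. It gives $t_*\le M\alpha^2/(\tau\epsilon)=16b^2/(\bar\eta\rho^2\epsilon)$ and $\|U_{t_*}\|\le2\alpha$. ∎

## D Proofs for Generalization Bounds

*Proof of Corollary 1.* Condition on $\Theta^{(0)}$. Let $D=8b/(M\rho)$ and $\mathcal F=\{f_{\Theta^{(0)}+U}:\|U\|\le D\}$. For $s>0$, define

$$\Phi_r(s)=\sup_{\|u\|_2\le s}\Big|\frac1n\sum_i\varepsilon_i\big[\sigma((\theta_r^{(0)}+u)^\top x_i)-\sigma(\theta_r^{(0)\top}x_i)\big]\Big|.$$

The contraction inequality gives $\mathbb E\Phi_r(s)^2\le4K_1^2s^2/n$. Let $L=\lceil\log_2\sqrt m\rceil$ and $Z_r=\max_{0\le l\le L}\Phi_r(2^lD)/(2^lD)$. Then $\mathbb EZ_r^2\le4(L+1)K_1^2/n$.

Every $U$ with $\|U\|\le D$ has $\|u_r\|_2\le\sqrt mD$. Rounding $\|u_r\|_2$ up to the next value $2^lD$ shows that $\Phi_r(\|u_r\|_2)\le(D+2\|u_r\|_2)Z_r$. Since $f_0=0$, the Cauchy–Schwarz inequality bounds the Rademacher complexity of $\mathcal F$ by

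$$\Re\le3MD\,\mathbb E\big(\operatorname{avg}_rZ_r^2\big)^{1/2}\le\frac{48K_1b}\rho\sqrt{\frac{L+1}n}.$$

By Theorem 3, $f_{t_*}\in\mathcal F$. The fraction of training examples with $y_if_{t_*}(x_i)\le1$ is at most $\mathcal L_{t_*}/\ell(1)\le4\epsilon$. The margin bound of Appendix A completes the proof. ∎
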